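\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On the Price of Convex Drawdown Surrogates\\ in Robust Log-Optimal Portfolios with IID Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A limit $\delta$ on the \textit{expected maximum percentage drawdown} is a natural constraint for a log-optimal portfolio. To obtain a concave program, Hsieh's distributionally robust formulation uses a \textit{logarithmic surrogate} in its place. We determine how much growth this can cost for constant weights and independent, identically distributed returns. For every $\delta\le 1/3$, the surrogate retains a fraction $1-1/e$ of the optimal robust growth rate, and this constant is the best possible. It retains at least one half for $\delta\le 1/2$, while its guarantee tends to zero as $\delta\to1$. We then show how far the surrogate can be improved. The expected compounded drawdown never exceeds the expected \textit{uncompounded} drawdown, and limiting the latter gives a convex constraint that retains a fraction $1-\delta$ for every $\delta\in(0,1)$. A loss of order $\delta$ is unavoidable for convex inner approximations: for each $\delta\le1/2$, an example with two assets and three periods forces such a loss. The example also disproves a conjecture of Hsieh and Barmish that the expected drawdown constraint is convex.
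\end{abstract}

{\small \textbf{keywords:} Portfolio Optimization, Kelly Criterion, Distributionally Robust Optimization, Maximum Drawdown, Convex Approximation, Optional Skipping.}

\section{Introduction}\label{sec:intro}
The criterion of Kelly \cite{kelly} selects the portfolio whose wealth has the largest expected logarithmic growth. When the return distribution is only known to lie in an ambiguity set, one maximizes the worst-case growth instead; see \cite{sunboyd}. For polyhedral ambiguity sets, Hsieh \cite{hsieh} approximates this problem by a linear program that accommodates leverage, shorting and holding limits. The approach is developed further in \cite{hsiehlu,hsiehgan}.

Log-optimal portfolios can suffer deep drawdowns, and several remedies have been studied. Limits that hold on every path are enforced by feedback policies in \cite{gz} and, more recently, in \cite{hsieh26}. In \cite{brb}, a convex constraint bounds the probability of ever falling below a fraction of the initial wealth. In \cite{cuz}, drawdown is computed from uncompounded returns, which leads to linear programs. For the drawdown of Brownian motion and of random walks, see \cite{magdon,meilijson}.

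The work closest to ours is that of Hsieh and Barmish \cite{hb}, who constrain the expectation of the maximum percentage drawdown $d_K^*$ of a portfolio $K$ by $\E[d_K^*]\le\delta$. On the basis of simulations, they conjecture that this constraint defines a convex set \cite[Conjecture~1]{hb}. They also introduce the convex surrogate
\begin{equation}\label{eq:surrogate}
\E[\log(1-d_K^*)]\ge\log(1-\delta),
\end{equation}
which implies the original constraint by Jensen's inequality, and they find it nearly tight in a coin-flipping simulation. In \cite[Section~6.2]{hsieh}, the surrogate is added to the robust log-optimal portfolio problem as an alternative to the uncompounded drawdown of \cite{cuz}, and the resulting program is shown to be concave.

These results leave open how much growth is given up by imposing \eqref{eq:surrogate}, and whether another convex constraint gives up less. We are not aware of any earlier bound on this loss, or of a resolution of the conjecture. This paper addresses all three questions.

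\subsection{Contributions of this Paper}
All results concern constant weights and independent, identically distributed (IID) returns, without transaction costs. The guarantees do not depend on the horizon or on the numbers of assets and scenarios.
\begin{itemize}
\item For every $\delta\le1/3$, the worst-case fraction of the optimal robust growth retained by \eqref{eq:surrogate} is exactly $1-1/e$. The fraction is at least $1/2$ for $\delta\le1/2$, and it is $(\log\frac1{1-\delta})^{-1+o(1)}$ as $\delta\to1$; see Theorem~\ref{thm:price}. The main tool is a reverse Jensen inequality for the drawdown.
\item With $A_K$ denoting the uncompounded maximum drawdown, we prove that
\[
\E[d_K^*]\le\E[A_K]\le\frac{\E[d_K^*]}{1-\E[d_K^*]}.
\]
Hence the convex constraint $\E[A_K]\le\delta$ enforces the percentage limit and retains a fraction $1-\delta$ of the growth; see Theorems~\ref{thm:compare} and~\ref{thm:arith}. For a $10\%$ limit, this raises the guarantee from about $63\%$ to $90\%$.
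\item For every $\delta\le1/2$, we disprove the convexity conjecture of \cite{hb}. In the same example, every convex inner approximation of the constraint loses a fraction of order $\delta$ of the robust growth under suitable holding limits; see Theorem~\ref{thm:nonconvex}. The loss in the preceding item is therefore optimal up to a constant factor.
\end{itemize}

\section{Problem Formulation}\label{sec:formulation}
This section describes the market and the three constraints that we compare.

\subsection{Returns and Robust Growth}
There are $n$ assets and $N$ periods. The return vectors $X(1),\dots,X(N)$ are IID and take the value $x^j\in(-1,\infty)^n$ with probability $p_j$, for $j=1,\dots,m$. A weight vector $K$ generates the account values $V(k)=(1+K^TX(k))V(k-1)$, with $V(0)>0$. It must belong to the \textit{survival set}
\[
\cS:=\{K\in\mathbb R^n: 1+K^Tx^j\ge0,\ j=1,\dots,m\}.
\]
The \textit{admissible set} $\cK\subseteq\cS$ is compact and convex, and it contains $0$. The law $p$ lies in a polyhedral ambiguity set $\cP$, and the \textit{robust growth rate} is
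\[
g(K):=\inf_{p\in\cP}g_p(K),\qquad g_p(K):=\E_p[\log(1+K^TX(1))].
\]
Since $g$ is concave and $g(0)=0$,
\begin{equation}\label{eq:scaling}
g(\theta K)\ge\theta g(K)\qquad\text{for }0<\theta\le1 .
\end{equation}

\subsection{Compounded and Uncompounded Drawdown}
An \textit{interval} $I$ is a possibly empty set of consecutive periods. For a real sequence $z$, and for a sequence $\xi$ with entries in $[-1,\infty)$, put
\[
M(z):=\max_I\sum_{k\in I}z_k,\qquad D(\xi):=\min_I\prod_{k\in I}(1+\xi_k),\qquad d(\xi):=1-D(\xi).
\]
The function $M$ is convex and positively homogeneous. Deleting zero entries changes neither $M$ nor $D$. Taking $\xi_k=K^TX(k)$, we obtain the \textit{maximum percentage drawdown} $d_K^*:=d(\xi)$, its complement $D_K:=D(\xi)$, and the \textit{uncompounded maximum drawdown} $A_K:=M(-\xi)$. When the account stays positive,
\[
d_K^*=\max_{0\le\ell\le k\le N}\frac{V(\ell)-V(k)}{V(\ell)}.
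\]

\begin{remark}
We follow \cite{hb} in assuming independence and in allowing $\ell=k$. In \cite{hsieh}, the returns are only required to be identically distributed, which determines the growth rate but not the law of the drawdown. The maximum there is taken over $\ell<k$, which differs from ours only on strictly increasing paths, where it is negative.
\end{remark}

\subsection{Drawdown Constraints and Their Price}
Let $\cQ\subseteq\cP$ be the nonempty set of laws under which drawdown is monitored. The main choices are a single nominal law and $\cQ=\cP$. For $\delta\in(0,1)$, write $\Lambda:=-\log(1-\delta)$ and define
\begin{align*}
\cE_\delta&:=\{K\in\cS:\E_p[d_K^*]\le\delta\text{ for all }p\in\cQ\},\\
\cD_\delta&:=\{K\in\cS:\E_p[\log D_K]\ge-\Lambda\text{ for all }p\in\cQ\},\\
\cA_\delta&:=\{K\in\cS:\E_p[A_K]\le\delta\text{ for all }p\in\cQ\}.
\end{align*}
The first set is the true constraint. The second is the logarithmic surrogate, which is convex and contained in $\cE_\delta$; see \cite{hb}. For any set $\cC$, let
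\[
g^*(\cC):=\sup_{K\in\cK\cap\cC}g(K).
\]

\begin{problem}[Price of the Logarithmic Surrogate]\label{prob:price}
Determine
\[
\rho(\delta):=\inf\frac{g^*(\cD_\delta)}{g^*(\cE_\delta)},
\]
where the infimum is over all horizons, scenarios and sets $\cK,\cP,\cQ$ with $g^*(\cE_\delta)>0$.
\end{problem}

\section{The Price of the Logarithmic Surrogate}\label{sec:log}
By \eqref{eq:scaling}, the inclusion $\theta\cE_\delta\subseteq\cD_\delta$, if valid in every instance, gives $\rho(\delta)\ge\theta$. In this section, we prove such inclusions and then give examples that limit them.

\subsection{A Restart Inequality}
The first lemma restarts the sequence when its drawdown crosses a level, and averages over the level. Restarting at a crossing time is the idea behind the inequality of Hoffmann-J{\o}rgensen \cite{hj}. For $\theta,h>0$, put
\[
\gamma=\gamma(h):=\frac{h}{1-e^{-h/\theta}} .
\]
By concavity of $1-e^{-y/\theta}$, the function $\gamma$ is increasing, and
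\begin{equation}\label{eq:chord}
\min\{h,y\}\le\gamma\,(1-e^{-y/\theta})\qquad\text{for }y\ge0 .
\end{equation}

\begin{lemma}[Restart Inequality]\label{lem:restart}
Let $z_1,\dots,z_N$ be IID with finitely many values, all at most $h>0$. Put $Y_k:=M(z_1,\dots,z_k)$ and $\mu_k:=\E[Y_k]$, with $Y_0=0$. For all $\theta>0$ and $s\ge0$,
\begin{align}
\mu_N&\le(\gamma+\mu_{N-1})\,\E[1-e^{-Y_N/\theta}],\label{eq:ra}\\
\E[\min\{h,Y_N\}]&\ge\frac{h\mu_N}{h+\mu_N},\label{eq:rb}\\
\mu_N\,P(Y_N\le s)&\le s+h.\label{eq:rc}
\end{align}
\end{lemma}

\begin{proof}
The increments $\Delta_k:=Y_k-Y_{k-1}$ lie in $[0,h]$. In particular, $\mu_k$ is nondecreasing. Let $H:[0,\infty)\to[0,1]$ be nondecreasing with $H(0)=0$. Summation by parts gives
\[
\sum_{k=1}^NH(Y_{k-1})\Delta_k=\sum_{k=1}^N\bigl(H(Y_k)-H(Y_{k-1})\bigr)(Y_N-Y_k).
\]
Now $Y_N-Y_k\le M(z_{k+1},\dots,z_N)$. The latter is independent of $z_1,\dots,z_k$ and has mean at most $\mu_{N-1}$. Therefore,
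\begin{equation}\label{eq:restart}
\mu_N\le\E\Bigl[\sum_{k=1}^N(1-H(Y_{k-1}))\Delta_k\Bigr]+\mu_{N-1}\E[H(Y_N)].
\end{equation}
For $H(y)=1-e^{-y/\theta}$, Inequality~\eqref{eq:chord} bounds the $k$th summand by $\gamma\,(H(Y_k)-H(Y_{k-1}))$. The sum telescopes and yields \eqref{eq:ra}. For $H(y)=\min\{1,y/h\}$, the summand is at most
\[
\min\{\Delta_k,\,h(1-H(Y_{k-1}))\}=h\,(H(Y_k)-H(Y_{k-1})),
\]
which yields \eqref{eq:rb}. For $H(y)=1_{\{y>s\}}$, the sum in \eqref{eq:restart} is at most $s+h$, which yields \eqref{eq:rc}.
\end{proof}

\subsection{A Reverse Jensen Inequality}
We treat two sets of constants together:
\[
\text{Case I: }(\theta,\nu_0,h_0)=(1-1/e,\ 3/2,\ 0.32),\qquad
\text{Case II: }(\theta,\nu_0,h_0)=(1/2,\ 2,\ 0.34).
\]
The next lemma contains the numerical part of the argument.

\begin{lemma}[Scalar Estimates]\label{lem:scalar}
In either case, let $1<\nu\le\nu_0$ and $0<h\le-\log(1-\theta)$. Put
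\[
w:=\frac{e^{-h}-1+\theta}{\theta},\qquad \eta:=\nu w+h-1 .
\]
$(i)$ If $h\le h_0$, then $(\nu-1)\gamma\le\log\nu$.

\noindent
$(ii)$ If $h>h_0$, $\eta>0$ and $\mu\ge\frac{\nu\log\nu}{\nu-1}-\gamma$, then $\mu>0$ and
\[
\eta\le\min\Bigl\{1,\frac{\nu w}{\gamma}\Bigr\}\frac{h\mu}{h+\mu}.
\]
\end{lemma}

\begin{proof}
For part $(i)$, note that $(\log\nu)/(\nu-1)$ is decreasing. In Case~I we have $\gamma(0.32)<0.806<2\log(3/2)$, and in Case~II we have $\gamma(0.34)<0.690<\log2$.

For part $(ii)$, the conditions $\eta>0$ and $h\le1$ give $w>0$. Define
\[
q:=\nu_0-\frac{1-h}{w},\qquad T:=\frac{\nu_0\log\nu_0}{\nu_0-1}-\gamma .
\]
Both $w$ and $T$ decrease in $h$. So does $q$, because $q'=-(1-\theta-he^{-h})/(\theta w^2)$ and $he^{-h}\le1/e\le1-\theta$. Since $\eta=w\,(q-(\nu_0-\nu))$, we have $0\le\nu_0-\nu<q$. As $q(0.75)<0$ in Case~I and $q(0.46)<0$ in Case~II, the number $h$ lies in one of the ranges of Table~\ref{tab:bounds}. The table shows that
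\begin{equation}\label{eq:table}
q<T,\qquad q+h<\nu_0,\qquad R:=q\max\Bigl\{w,\frac\gamma{\nu_0}\Bigr\}\Bigl(\frac1h+\frac1T\Bigr)<1 .
\end{equation}

\begin{table}[h!]
\centering
\caption{Bounds for Lemma~\ref{lem:scalar}. The functions $q$, $w$ and $1/h$ are evaluated at the left endpoint, and $\gamma$ and $T$ at the right endpoint.}
\label{tab:bounds}
\smallskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Case & Range of $h$ & $q\le$ & $w\le$ & $\gamma\le$ & $T\ge$ & $R\le$\\
\hline
I & $[0.32,0.36]$ & 0.301 & 0.567 & 0.830 & 0.386 & 0.98\\
I & $[0.36,0.45]$ & 0.274 & 0.522 & 0.884 & 0.332 & 0.94\\
I & $[0.45,0.60]$ & 0.212 & 0.427 & 0.979 & 0.237 & 0.90\\
I & $[0.60,0.75]$ & 0.103 & 0.287 & 1.080 & 0.136 & 0.67\\
\hline
II & $[0.34,0.46]$ & 0.442 & 0.424 & 0.765 & 0.621 & 0.86\\
\hline
\end{tabular}
\end{table}

Write $\nu_0-\nu=(1-b)q$ with $b\in(0,1]$, so that $\eta=bwq$. The derivative of $\nu\log\nu/(\nu-1)$ is $(\nu-1-\log\nu)/(\nu-1)^2\le1/2$. Hence $\mu\ge T-(1-b)q/2\ge bT>0$, and
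\[
\eta\Bigl(\frac1h+\frac1\mu\Bigr)\le wq\Bigl(\frac bh+\frac1T\Bigr)\le wq\,\frac{\nu}{\nu_0}\Bigl(\frac1h+\frac1T\Bigr).
\]
The last inequality is equivalent to $(1-b)\,q\,(1+h/T)\le(1-b)\nu_0$, which follows from the first two parts of \eqref{eq:table}. Multiplying by $\max\{1,\gamma/(\nu w)\}$ makes the right-hand side at most $R<1$. This proves part $(ii)$.
\end{proof}

\begin{theorem}[Reverse Jensen Inequality for the Drawdown]\label{thm:jensen}
Let $\xi_1,\dots,\xi_N$ be IID with finitely many values in $[-1,\infty)$. Suppose that either $\E[d(\xi)]\le1/3$ and $\theta=1-1/e$, or $\E[d(\xi)]\le1/2$ and $\theta=1/2$. Then
\[
\E[\log D(\theta\xi)]\ge\log\E[D(\xi)].
\]
\end{theorem}

\begin{proof}
Put $z_k:=-\log(1+\theta\xi_k)$ and use the notation of Lemma~\ref{lem:restart}, so that $Y_N=-\log D(\theta\xi)$. Bernoulli's inequality gives
\begin{equation}\label{eq:bernoulli}
1+\xi_k\le e^{-z_k/\theta},\qquad\text{and hence}\qquad D(\xi)\le e^{-Y_N/\theta}.
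\end{equation}

Suppose that the theorem fails for some $N$, and take a counterexample whose law has the fewest negative atoms. There is at least one, since otherwise both sides vanish. Let $x_*$ be the smallest atom and $t_0$ its mass. For $0\le t\le t_0$, leave mass $t$ at $x_*$ and move mass $t_0-t$ to $0$. This can only increase $\E[D(\xi)]$, so all these laws satisfy the hypothesis. The function
\[
\Psi(t):=\E_t[Y_N]+\log\E_t[D(\xi)]
\]
is smooth, with $\Psi(t_0)>0$ and, by minimality, $\Psi(0)\le0$. Applying the mean value theorem to the right of its last zero, we find $t\in(0,t_0)$ such that
\begin{equation}\label{eq:contra}
\Psi(t)>0\qquad\text{and}\qquad\Psi'(t)>0 .
\end{equation}
Fix this law. Set
\[
\nu:=1/\E[D(\xi)]\in(1,\nu_0],\qquad h:=-\log(1+\theta x_*).
\]
Then $z_k\le h$, and the number $w$ of Lemma~\ref{lem:scalar} equals $1+x_*$.

We first use $\Psi(t)>0$. By \eqref{eq:ra} and \eqref{eq:bernoulli},
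\[
\log\nu<\mu_N\le(\gamma+\mu_{N-1})(1-1/\nu).
\]
Since $\mu_{N-1}\le\mu_N$, it follows that $\log\nu<\mu_N\le(\nu-1)\gamma$. Using Lemma~\ref{lem:scalar}$(i)$, we conclude that
\begin{equation}\label{eq:large}
h>h_0\qquad\text{and}\qquad\mu_{N-1}>\frac{\nu\log\nu}{\nu-1}-\gamma .
\end{equation}

We next estimate the derivative. Let $Y_i^*,D_i^*$ be the values of $Y_N,D(\xi)$ when $\xi_i$ is replaced by $x_*$, and let $Y_i^0,D_i^0$ be their values when it is replaced by $0$. Differentiating the product law gives
\begin{equation}\label{eq:derivative}
\Psi'(t)=\sum_{i=1}^N\Bigl(\E[Y_i^*-Y_i^0]-\nu\,\E[D_i^0]+\nu\,\E[D_i^*]\Bigr).
\end{equation}
Fix $i$. A zero entry can be deleted, so $Y_i^0$ has the law of $Y_{N-1}$, and
\[
\E[D_i^0]=\E[D(\xi_1,\dots,\xi_{N-1})]\ge1/\nu .
\]
Let $B$ be the maximum of $\sum_{k\in I\setminus\{i\}}z_k$ over intervals $I$ containing $i$. Then $0\le B\le Y_i^0$ and $Y_i^*\le\max\{Y_i^0,B+h\}$. Applying \eqref{eq:bernoulli} on an interval that attains $B$ also bounds $D_i^*$. We obtain
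\[
Y_i^*-Y_i^0\le h-\min\{h,Y_i^0-B\},\qquad D_i^*\le we^{-B/\theta}.
\]
With $c:=\min\{1,\nu w/\gamma\}$, the $i$th term of \eqref{eq:derivative} is therefore at most
\begin{align*}
\eta-\E\bigl[\min\{h,Y_i^0-B\}+\nu w(1-e^{-B/\theta})\bigr]
&\le\eta-c\,\E\bigl[\min\{h,Y_i^0-B\}+\min\{h,B\}\bigr]\\
&\le\eta-c\,\E[\min\{h,Y_i^0\}]\\
&\le\eta-c\,\frac{h\mu_{N-1}}{h+\mu_{N-1}} .
\end{align*}
The first inequality uses \eqref{eq:chord}. The last uses \eqref{eq:rb} at horizon $N-1$, and is trivial if $N=1$. The final expression is clearly nonpositive if $\eta\le0$. If $\eta>0$, it is nonpositive by \eqref{eq:large} and Lemma~\ref{lem:scalar}$(ii)$. Thus $\Psi'(t)\le0$, which contradicts \eqref{eq:contra}.
\end{proof}

For larger tolerances, a cruder argument suffices.

\begin{lemma}[Large Tolerances]\label{lem:largedelta}
If $\delta\ge1/2$ and $\theta=1/(80\Lambda)$, then $\theta\cE_\delta\subseteq\cD_\delta$.
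\end{lemma}

\begin{proof}
Fix $K\in\cE_\delta$ and $p\in\cQ$. Put $z_k:=-\log(1+\theta K^TX(k))$, so that $z_k\le h:=2\theta$, and put $s:=\theta(\Lambda+1)$. We must show that $\mu_N\le\Lambda$. Inequality~\eqref{eq:bernoulli} remains valid, and $\E[D_K]\ge e^{-\Lambda}$. Hence
\[
P(Y_N\le s)\ge P(D_K\ge e^{-\Lambda-1})\ge e^{-\Lambda}-e^{-\Lambda-1}\ge e^{-\Lambda}/2 .
\]
Split the horizon into $J:=\lceil\Lambda\rceil$ blocks of length $\ell:=\lfloor N/J\rfloor$ and fewer than $J$ remaining periods. By independence, $P(Y_\ell\le s)^J\ge P(Y_N\le s)$, so $P(Y_\ell\le s)\ge1/(2e)$. Now \eqref{eq:rc} gives $\mu_\ell\le2e\theta(\Lambda+3)$. Since $\Lambda\ge\log2$,
\[
\mu_N\le J(\mu_\ell+h)\le\theta(\Lambda+1)\bigl(2e(\Lambda+3)+2\bigr)\le80\,\theta\Lambda^2=\Lambda .\qedhere
\]
\end{proof}

\subsection{Worst-Case Examples}
To turn a restriction on the weights into a loss of growth, we add to the ambiguity set a law under which growth is almost linear.

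\begin{lemma}[Adding a Sure Gain]\label{lem:sure}
Let $\overline p$ be a law with finite support, and let $p^\varepsilon$ be the law under which every asset returns $\varepsilon>0$. Let $\cP$ be the segment joining them, and suppose that $\overline p\in\cQ\subseteq\cP$. Then, for $K\in\cS$ with nonnegative entries,
\[
K\in\cE_\delta\iff\E_{\overline p}[d_K^*]\le\delta,
\qquad
g(K)=\min\Bigl\{g_{\overline p}(K),\ \log\Bigl(1+\varepsilon\sum_{i=1}^nK_i\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Under a mixture of the two laws, replace the returns drawn from $p^\varepsilon$ by zero. This cannot decrease the drawdown. After deleting these periods, we have an IID sequence with law $\overline p$ and an independent length of at most $N$. Hence $\E_p[d_K^*]\le\E_{\overline p}[d_K^*]$ for all $p\in\cP$. The formula for $g$ holds because $g_p(K)$ is affine in $p$.
\end{proof}

In the three examples below, $n=1$ and $\cK=[0,1]$. Suppose that $g_{\overline p}(1)>0$, that $\E_{\overline p}[d_1^*]\le\delta$, and that the surrogate constraint under $\overline p$ forces $K\le\kappa$. For small $\varepsilon$, Lemma~\ref{lem:sure} gives $g^*(\cE_\delta)\ge\log(1+\varepsilon)$ and $g^*(\cD_\delta)\le\varepsilon\kappa$. Letting $\varepsilon\to0$, we obtain $\rho(\delta)\le\kappa$.

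\begin{example}[Rare Crashes]\label{ex:crash}
Fix $\delta\in(0,1)$, let $N$ be large, and put $\pi_N:=1-(1-\delta)^{1/N}$. Under $\overline p$, the return is a crash $-(1-1/N)$ with probability $\pi_N$, a gain $G$ with probability $N^{-2}$, and zero otherwise. Take $G$ so large that $g_{\overline p}(1)>0$. The probability of at least one crash is $\delta$, so $\E_{\overline p}[d_1^*]\le\delta$.

On paths without a gain, all crashes contribute to the drawdown. Counting only these paths gives
\[
-\E_{\overline p}[\log D_K]\ge N\pi_N(1-N^{-2})^{N-1}\,\log\frac1{1-K(1-1/N)} .
\]
The factor in front of the logarithm tends to $\Lambda$ as $N\to\infty$. The surrogate therefore forces $K\le1-1/e+o(1)$, and so $\rho(\delta)\le1-1/e$.
\end{example}

\begin{example}[Tolerances Close to One]\label{ex:large}
For large $\Lambda$, put $\ell:=\lfloor\Lambda/2\rfloor$, $J:=\lfloor\Lambda/(4\log\Lambda)\rfloor$ and $N:=J\ell\le\Lambda^2$. Under $\overline p$, the gross return $1+X(k)$ equals $e^{N^2}$ with probability $1/N$, and $1/e$ otherwise. Then $g_{\overline p}(1)>0$. If gains occur in periods $\ell,2\ell,\dots,J\ell$, then $D_1\ge e^{-\ell}$. Thus
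\[
\E_{\overline p}[D_1]\ge N^{-J}e^{-\ell}\ge e^{-\Lambda}=1-\delta .
\]
With probability at least $1/4$ there is no gain at all, and then $-\log D_K\ge NK/2$. The surrogate therefore forces $K\le8\Lambda/N$, and so $\rho(\delta)=O(\Lambda^{-1}\log\Lambda)$.
\end{example}

\begin{example}[No Ambiguity]\label{ex:known}
Let $\cP=\cQ$ consist of one law, under which the return is $-(1-1/N)$ with probability $\pi_N$, and $\varepsilon$ otherwise. Again $\E[d_1^*]\le\delta$. Moreover, $g(K)\le\varepsilon K$, and $g(1)\to\log(1+\varepsilon)$ as $N\to\infty$. Since
\[
-\E[\log D_K]\ge\delta\log\frac1{1-K(1-1/N)},
\]
the surrogate forces $K\le1-(1-\delta)^{1/\delta}+o(1)$. Letting $N\to\infty$ and then $\varepsilon\to0$, we see that the worst-case ratio for a known law is at most $1-(1-\delta)^{1/\delta}$. This tends to $1-1/e$ as $\delta\to0$. Hence no larger constant is valid for all small tolerances, even without ambiguity.
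\end{example}

We can now state our answer to Problem~\ref{prob:price}.

\begin{theorem}[Price of the Logarithmic Surrogate]\label{thm:price}
In the setting of Section~\ref{sec:formulation}, the following hold.

$(i)$ If $0<\delta\le1/3$, then $\rho(\delta)=1-1/e$.

$(ii)$ If $1/3<\delta\le1/2$, then $1/2\le\rho(\delta)\le1-1/e$.

$(iii)$ If $\delta\ge1/2$, then $\rho(\delta)\ge1/(80\Lambda)$. As $\delta\to1$, $\rho(\delta)=O(\Lambda^{-1}\log\Lambda)$.

\noindent
The same statements hold if $\cQ$ is required to be a single law, or to equal $\cP$.
\end{theorem}

\begin{proof}
Let $K\in\cK\cap\cE_\delta$, and let $\theta$ be the lower bound claimed. For parts $(i)$ and $(ii)$, apply Theorem~\ref{thm:jensen} to $\xi_k=K^TX(k)$ under each $p\in\cQ$. For part $(iii)$, apply Lemma~\ref{lem:largedelta}. In each case $\theta K\in\cK\cap\cD_\delta$, and \eqref{eq:scaling} gives $\rho(\delta)\ge\theta$. The upper bounds come from Examples~\ref{ex:crash} and~\ref{ex:large}, which allow both $\cQ=\{\overline p\}$ and $\cQ=\cP$.
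\end{proof}

\section{A Convex Surrogate with Vanishing Loss}\label{sec:arith}
In this section, we show that the uncompounded drawdown of \cite{cuz} controls the percentage drawdown in expectation. There is no such control along individual paths. If returns alternate between $10\%$ and $-10\%$, then the uncompounded drawdown stays at $0.1$, while the percentage drawdown tends to $1$.

\subsection{Comparison of the Two Drawdowns}
We use a consequence of Doob's optional skipping theorem \cite{doob}, and include the argument.

\begin{lemma}[Optional Skipping]\label{lem:skip}
Let $\xi_1,\dots,\xi_N$ be IID in $[-1,\infty)$, and let $\sigma_k\in\{0,1\}$ be a measurable function of $\xi_1,\dots,\xi_{k-1}$. Then
\[
\E[M(-\sigma_1\xi_1,\dots,-\sigma_N\xi_N)]\le P(\sigma_k=1\text{ for some }k\le N)\;\E[M(-\xi)].
\]
\end{lemma}

\begin{proof}
Extend $\xi$ to an infinite IID sequence, and set $\sigma_k:=1$ for $k>N$. Let $\tau_1<\tau_2<\cdots$ be the periods with $\sigma_k=1$. The event $\{\tau_i=k\}$ is determined by $\xi_1,\dots,\xi_{k-1}$. On this event, so are $\tau_1$ and $\xi_{\tau_1},\dots,\xi_{\tau_{i-1}}$. Summing over $k$ shows that $\xi_{\tau_i}$ has the law of $\xi_1$ and is independent of $(\tau_1,\xi_{\tau_1},\dots,\xi_{\tau_{i-1}})$. Hence $(\xi_{\tau_1},\dots,\xi_{\tau_N})$ has the law of $(\xi_1,\dots,\xi_N)$ and is independent of $\tau_1$.

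The entries selected up to period $N$ form an initial segment of this sequence. Therefore,
\[
M(-\sigma_1\xi_1,\dots,-\sigma_N\xi_N)\le1_{\{\tau_1\le N\}}\,M(-\xi_{\tau_1},\dots,-\xi_{\tau_N}).
\]
Taking expectations completes the proof.
\end{proof}

The key observation is that the percentage drawdown is the uncompounded drawdown of a strategy whose exposure lies in $[0,1]$ and is known one period in advance. As in the theory of martingale transforms, such an exposure can be written as an average of exposures in $\{0,1\}$.

\begin{theorem}[Compounded Versus Uncompounded Drawdown]\label{thm:compare}
Let $\xi_1,\dots,\xi_N$ be IID in $[-1,\infty)$. Put $\overline d:=\E[d(\xi)]$ and $a:=\E[M(-\xi)]$. Then
\[
(1-\overline d)\,a\le\overline d\le a .
\]
\end{theorem}

\begin{proof}
Note that $a\le N$ is finite. Define the current drawdown by $r_0:=0$ and
\[
1-r_k:=\min\{1,\ (1-r_{k-1})(1+\xi_k)\}.
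\]
Then $r_k\in[0,1]$ and $d(\xi)=\max_kr_k$. With $y_k:=-(1-r_{k-1})\xi_k$, the recursion reads $r_k=\max\{0,r_{k-1}+y_k\}$. Thus $r_k$ is the largest sum of $y$ over a possibly empty interval ending at $k$, and
\[
d(\xi)=M(y).
\]
For $u\in[0,1]$, set
\[
\alpha_k^u:=-\xi_k1_{\{r_{k-1}\le u\}},\qquad\beta_k^u:=-\xi_k1_{\{r_{k-1}>u\}}.
\]
We have $y=\int_0^1\alpha^u\,du$ and $-\xi=y+\int_0^1\beta^u\,du$. Since $M$ is convex and positively homogeneous,
\[
d(\xi)\le\int_0^1M(\alpha^u)\,du,\qquad M(-\xi)\le d(\xi)+\int_0^1M(\beta^u)\,du .
\]
Lemma~\ref{lem:skip} gives $\E[M(\alpha^u)]\le a$ and $\E[M(\beta^u)]\le a\,P(d(\xi)>u)$. Taking expectations, we obtain $\overline d\le a$ and $a\le\overline d+a\overline d$.
\end{proof}

\subsection{The Growth Guarantee}

\begin{theorem}[Uncompounded Drawdown Surrogate]\label{thm:arith}
In the setting of Section~\ref{sec:formulation}, for every $\delta\in(0,1)$, the set $\cA_\delta$ is convex and
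\[
(1-\delta)\,\cE_\delta\subseteq\cA_\delta\subseteq\cE_\delta .
\]
Consequently, maximizing $g$ over $\cK\cap\cA_\delta$ is a concave program whose feasible points satisfy the true drawdown limit, and
\[
g^*(\cA_\delta)\ge(1-\delta)\,g^*(\cE_\delta).
\]
\end{theorem}

\begin{proof}
For each $p$, the function $\E_p[A_K]$ is convex and positively homogeneous in $K$. This proves convexity. By Theorem~\ref{thm:compare}, $\E_p[A_K]\le\delta$ implies $\E_p[d_K^*]\le\delta$. By the same theorem, $\E_p[d_K^*]\le\delta$ implies $\E_p[A_{(1-\delta)K}]=(1-\delta)\E_p[A_K]\le\delta$. The last claim follows from \eqref{eq:scaling}.
\end{proof}

\begin{remark}
$(i)$ For $\delta<1/e$, this guarantee is strictly better than the worst-case ratio of the logarithmic surrogate. It is a comparison of worst cases, and need not hold in each market.
$(ii)$ If $\cQ$ is finite, then $\cA_\delta$ is a polyhedron. It can therefore be combined with the supporting hyperplanes of \cite{hsieh} in one linear program. As with the logarithmic surrogate, the exact expectation involves $m^N$ paths; we do not analyze the effect of sampling them.
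$(iii)$ In Example~\ref{ex:crash}, $\E_{\overline p}[A_K]\ge(\Lambda-o(1))K$. Hence the worst-case ratio of $\cA_\delta$ lies between $1-\delta$ and $\delta/\Lambda=1-\delta/2+O(\delta^2)$.
\end{remark}

\section{A Lower Bound for All Convex Surrogates}\label{sec:lower}
If $\cE_\delta$ were always convex, it would itself be a convex constraint with no loss. The next theorem shows that a loss of order $\delta$ cannot be avoided. The convex set $\cC$ in part $(ii)$ may depend in any way on the returns, the horizon, the ambiguity set and the tolerance. Like $\cD_\delta$ and $\cA_\delta$, it is chosen without reference to the holding limits.

\begin{theorem}[Nonconvexity and Its Cost]\label{thm:nonconvex}
For every $\delta\in(0,1/2]$, there is a law $\overline p$ with two assets and three outcomes for which the following hold with $N=3$.

$(i)$ The set $\{K\in\mathbb R_+^2: K_1+K_2\le1,\ \E_{\overline p}[d_K^*]\le\delta\}$ is not convex.

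$(ii)$ Let $\cP$ and $\cQ$ be as in Lemma~\ref{lem:sure}, with $\varepsilon$ sufficiently small. For every convex set $\cC\subseteq\cE_\delta$, one of the admissible sets $\cK=[0,1]\times\{0\}$ and $\cK=\{0\}\times[0,1]$ satisfies
\[
g^*(\cC)\le\Bigl(1-\frac{\delta}{20000}\Bigr)\,g^*(\cE_\delta),\qquad g^*(\cE_\delta)>0 .
\]
\end{theorem}

\begin{proof}
Put $F(u):=3u-\frac52u^2+u^3$. On $[0,1/4]$ we have $1\le F'\le3$ and $F''\le-7/2$. Also, $F(1/4)-1/16=35/64>1/2$. Hence there are $u_1,u_2\in(0,1/4)$ with
\[
F(u_1)-\frac{u_1}4=\delta=F(u_2)-\frac{u_2}8 .
\]
Let $\overline p$ assign the probabilities $1/2$, $1/4$ and $1/4$ to the return vectors
\[
x^1=[\,G\;\;G\,]^T,\qquad x^2=[\,-2u_1\;\;{-4u_2}\,]^T,\qquad x^3=[\,-2u_1\;\;0\,]^T .
\]
Choose $G$ so large that each asset has positive growth under $\overline p$ and
\[
(1+G/2)\,(1-\max\{2u_1,4u_2\})\ge1 .
\]

Consider $K\in\mathbb R_+^2$ with $1/2\le K_1+K_2\le1$, and let $y_k:=\max\{0,-K^TX(k)\}$ be the loss in period $k$. If $X(2)\ne x^1$, then $D_K=(1-y_1)(1-y_2)(1-y_3)$. If $X(2)=x^1$, then $y_2=0$ and the gain makes up for any preceding loss, so
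\[
D_K=1-\max\{y_1,y_3\}=(1-y_1)(1-y_3)+\min\{y_1,y_3\}-y_1y_3 .
\]
Direct calculation gives
\[
u:=\E_{\overline p}[y_1]=u_1K_1+u_2K_2,\qquad v:=\E_{\overline p}[\min\{y_1,y_3\}]=\frac{u_1K_1}2+\frac{u_2K_2}4 .
\]
Therefore,
\begin{equation}\label{eq:formula}
\E_{\overline p}[d_K^*]=1-(1-u)^3-\frac{v-u^2}2=F(u_1K_1+u_2K_2)-\frac{u_1K_1}4-\frac{u_2K_2}8 .
\end{equation}
In particular, both unit vectors $e_1$ and $e_2$ have expected drawdown $\delta$.

The function $F(u)-u/4$ is increasing with slope at most $11/4$, and its value at $u_1$ exceeds its value at $u_2$ by $u_2/8$. Since $u_2\ge\delta/3$, it follows that
\[
u_1-u_2\ge u_2/22\ge\delta/66 .
\]
Moreover, $F(u)-u/4\ge2u$ on $[0,1/4]$, so $u_2<u_1\le\delta/2$. By \eqref{eq:formula} and the bound on $F''$, the expected drawdown at $K=(e_1+e_2)/2$ is at least
\[
\delta+\frac7{16}(u_1-u_2)^2>\delta+\frac{\delta^2}{10^4}.
\]
This proves part $(i)$.

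For part $(ii)$, put $t_*:=1-\delta/15000$. Using $F'\le3$ in \eqref{eq:formula}, we find for $t\in[t_*,1]$ that the expected drawdown at $K=t(e_1+e_2)/2$ is greater than
\[
\delta+\frac{\delta^2}{10^4}-\frac32\,\delta(1-t)\ge\delta .
\]
None of these points belongs to $\cE_\delta$. If $\cC$ contained $t_1e_1$ and $t_2e_2$ with $t_1,t_2\in[t_*,1]$, then it would contain the point with $t=2t_1t_2/(t_1+t_2)\in[t_*,1]$. Hence, for some $i$, the set $\cC$ contains no $te_i$ with $t\in[t_*,1]$.

Take $\cK=\{te_i:0\le t\le1\}$. For small $\varepsilon$, Lemma~\ref{lem:sure} gives $g^*(\cC)\le\varepsilon t_*$ and $g^*(\cE_\delta)=\log(1+\varepsilon)$. The result follows once $\varepsilon$ is so small that $\varepsilon t_*\le(1-\delta/20000)\log(1+\varepsilon)$, a condition that does not involve $\cC$.
\end{proof}

\begin{remark}
Part $(i)$ disproves \cite[Conjecture~1]{hb}, and does so at the shortest possible horizon. Indeed, for $N\le2$ we have $\E_p[D_K]=(1-\E_p[y_1])^N$. Since $\E_p[y_1]$ is convex in $K$, the set $\cE_\delta$ is then convex. The constant in part $(ii)$ has not been optimized.
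\end{remark}

\section{Conclusions and Future Work}
For IID returns and tolerances up to one third, the logarithmic surrogate of \cite{hb,hsieh} costs a fraction $1/e$ of the optimal robust growth in the worst case. This cost persists as the tolerance tends to zero. The uncompounded drawdown enforces the same percentage limit at a cost of at most $\delta$, and no convex inner approximation improves on this order in general. Two questions remain open.

\subsection{The Range of the Constant $1-1/e$}
The threshold $1/3$ comes from the estimates in Lemma~\ref{lem:scalar}, while Example~\ref{ex:large} shows that some threshold below $1$ is necessary. We do not know the largest tolerance for which $\rho(\delta)=1-1/e$. As $\delta\to1$, our two bounds differ by a factor of order $\log\Lambda$.

\subsection{The Best Convex Surrogate}
Theorems~\ref{thm:arith} and~\ref{thm:nonconvex} place the worst-case loss of the best convex surrogate between $\delta/20000$ and $\delta$ for $\delta\le1/2$. It would be interesting to find the leading constant as $\delta\to0$, and a tractable constraint that attains it.

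\end{document}
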